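\documentclass[10pt,paper=letter]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\OLS}{\textnormal{OLS}}
\newcommand{\Ridge}{\textnormal{Ridge}}
\DeclareMathOperator{\MSE}{MSE}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\RSS}{RSS}
\DeclareMathOperator{\TSS}{TSS}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator*{\ave}{ave}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{condition}{Condition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

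\title{Least squares adjusted causal effect estimates are inadmissible in randomized experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent\footnotesize\textbf{Abstract}

\noindent Least squares with treatment by covariate interactions is the standard way to adjust an estimate of the average causal effect (ACE) for baseline covariates. We show that this estimator is inadmissible under the Neyman-Rubin model, where the potential outcomes are arbitrary fixed numbers and only the assignment is random. When the number of covariates $p$ is proportional to the number of units $n$ and the covariate matrix is a typical Gaussian draw, we construct a shrinkage estimator with exactly the same bias and with smaller variance for every table of potential outcomes that is not exactly linear. The reduction is of first order, $1/n$, and is optimal up to a constant at every signal strength. For fixed $p\geq2$ and covariates drawn from any density, inadmissibility holds for all large $n$. Two covariates is the exact threshold in the one-sample version of the problem. In contrast, the Ridge adjusted estimator is admissible for every sample size, dimension, covariate matrix and positive penalty.

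\medskip
\noindent\textbf{Keywords}

\noindent randomized experiment, Neyman-Rubin model, regression adjustment, Ridge, admissibility, Stein phenomenon, finite population sampling
\end{abstract}

\section{Introduction}

A randomized experiment can be analyzed without a probability model for its outcomes. In the Neyman-Rubin model \cite{Neyman,Rubin}, unit $i$ has a fixed response $a_i$ under treatment and a fixed response $b_i$ under control, and the experimenter's randomization decides which one is seen. The target is the average causal effect (ACE), the mean of $a_i-b_i$ over the $n$ units. A guarantee that holds for all values of these numbers rests on the randomization alone.

Baseline covariates are usually brought in by regression. In response to Freedman \cite{Freedman}, Lin \cite{Lin} showed that fitting ordinary least squares (OLS) separately in the two groups is asymptotically at least as precise as the difference in means. Later work lets the number of covariates $p$ grow, corrects the bias \cite{LeiDing,Chiang,LuYangWang,Abadie}, or uses a penalized fit \cite{Bloniarz,Wager}. Kelley and Wager \cite{KelleyWager} compare the interacted and uninteracted fits to second order in a superpopulation and find that either can win.

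Our starting point is the work of Liu and Yang \cite{LiuYang} on the Ridge, Elastic Net and Adaptive Lasso. Their theory gives the Ridge and OLS adjustments the same asymptotic variance. Yet in their simulations with $n=200$ and $p=50$, every penalized adjustment beats OLS, by roughly 30\% to 55\% in mean square error. This raises a basic question. Does the advantage of shrinkage depend on the outcomes, or can OLS be beaten \emph{whatever the potential outcomes are}?

In the Gaussian linear model the answer is given by the Stein phenomenon \cite{Stein,JamesStein,Baranchik}. The closest results are Brown's ancillarity paradox for an intercept \cite{Brown} and the theorem of Spiess \cite{Spiess} that shrinking the control coefficients improves a treatment coefficient without adding bias. Both average over a correctly specified normal model. The finite population literature points the other way. The Horvitz-Thompson estimator is admissible among unbiased estimators \cite{GodambeJoshi}, the sample mean is admissible among all estimators \cite{Joshi65}, and any number of sample means are jointly admissible \cite{Joshi79}. Sudijono, Dobriban and Tchetgen Tchetgen \cite{Sudijono} study minimaxity and admissibility for unadjusted experiments. To our knowledge, the admissibility of Lin's estimator has not been decided, nor has that of the survey regression estimator with several covariates.

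Stein's argument does not transfer to this setting, for four reasons: (1) there is no error distribution to integrate by parts; (2) OLS makes no error when the outcomes are linear, so a competitor must be exact there too; (3) the residuals may be skewed, concentrated on a few units, or chosen with knowledge of the covariates; (4) one random split drives the errors of both groups. In particular, a James-Stein factor changes the risk by a term that is cubic in the residuals. Unless that term is cancelled exactly, it takes both signs and outweighs the gain when the signal is strong.

\textbf{Our contributions} are the following.
\begin{enumerate}
\item We prove a general finite sample theorem that turns a deterministic inequality for leave-one-out prediction into an ACE estimator with the same bias as Lin's and no larger variance.
\item For Gaussian covariates with $p$ proportional to $n$, we obtain an estimator that reduces the mean square error by at least
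\[
\frac cn\Big\{\sigma^2_{e^{(a)}}(1-R_a^2)+\sigma^2_{e^{(b)}}(1-R_b^2)\Big\}
\]
for all potential outcomes at once, with no remainder term. Here $\sigma_e^2$ and $R^2$ are the population residual variance and the share of variance explained in each group. A matching upper bound shows that this is optimal up to the constant.
\item For fixed $p\geq2$ and any covariate density, we show that Lin's estimator is inadmissible for all large $n$. For the survey regression estimator we get a dichotomy: it is admissible for large $n$ if and only if $p\leq1$.
\item We show that the Ridge adjusted estimator of \cite{LiuYang} is always admissible.
\end{enumerate}

Section 2 sets up the problem, Section 3 states the theorems and Section 4 discusses their limits. The Appendix contains the proofs.

\section{Regression adjusted estimation of the causal effect}

\subsection{Framework and notations}

Unit $i\in\{1,\dots,n\}$ has potential outcomes $a_i,b_i\in\R$ and covariates $\bx_i\in\R^p$. Let $X$ have rows $\bx_i^T$, let $Z$ have rows $\bz_i^T=(1,\bx_i^T)$, and put $d=p+1$. The treatment group $A$ is a uniformly random subset of fixed size $n_A\geq1$. Its complement $B$, of size $n_B\geq1$, is the control group. We observe $X$, $A$ and the subvectors $a_A$ and $b_B$, and we estimate $\tau=\bar a-\bar b$.

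\subsection{OLS and Ridge adjustment}

Let $(\hat\alpha^{(a)},\hat\beta^{(a)})$ minimize $\sum_{i\in A}(a_i-\alpha-\bx_i^T\beta)^2+n_A\lambda_a\|\beta\|^2$, and define $\hat\beta^{(b)}$ in the same way from $B$ and $\lambda_b$. The adjusted estimator is
\[
\big[\bar a_A-(\bar\bx_A-\bar\bx)^T\hat\beta^{(a)}\big]-\big[\bar b_B-(\bar\bx_B-\bar\bx)^T\hat\beta^{(b)}\big].
\]
For fixed $\lambda_a,\lambda_b\in(0,\infty]$ we call it $\hat\tau_{\Ridge}$. Infinite penalties give the difference in means. Zero penalties give Lin's estimator $\hat\tau_{\OLS}$. In statements about $\hat\tau_{\OLS}$ we assume that $n_A,n_B\geq d$ and that any $d$ rows of $Z$ are linearly independent.

\subsection{Admissibility}

An estimator is any Borel function of the observations. Its risk is $\MSE(\hat\tau)=E(\hat\tau-\tau)^2$, where the expectation is over $A$ alone. It is \emph{inadmissible} if another estimator has no larger risk for all $(a,b)\in\R^{2n}$ and smaller risk for some $(a,b)$. This is a property of the fixed matrix $X$. When we draw $X$ at random, we do so only to say which matrices have the property. The outcomes may depend on $X$ in any way.

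\section{Theoretical results}

\subsection{Notations}

The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\delta_j$ is the $j$th coordinate vector. Positive constants $c$ and $K$ may change from line to line. For a set $S$ of units, let $Z_S$ consist of the corresponding rows of $Z$, and put
\[
M_S=Z_S^TZ_S,\qquad \hat\theta_S(a)=M_S^{-1}Z_S^Ta_S,\qquad Q_S=I-Z_SM_S^{-1}Z_S^T .
\]
Write $\RSS_S=\|Q_Sa_S\|^2$ and $\TSS_S=\sum_{i\in S}(a_i-\bar a_S)^2$. The error in predicting unit $j\notin S$ is
\[
\pi_{j|S}(a)=a_j-\bz_j^T\hat\theta_S(a).
\]
Finally, with $\bt=\sum_{i=1}^n\bz_i$, the scaled error of Lin's estimator is
\[
\ell=n(\hat\tau_{\OLS}-\tau)=\bt^T\hat\theta_A(a)-\bt^T\hat\theta_B(b)-n\tau=\bq_A^T(a,b),
\]
which defines a known vector $\bq_A\in\R^{2n}$.

\subsection{Decomposition of the potential outcomes}

Let $H$ be the projection onto $\col(Z)$, and write $a=Ha+e^{(a)}$ and $b=Hb+e^{(b)}$. Let $\sigma_u^2=(n-1)^{-1}\sum_i(u_i-\bar u)^2$ for $u\in\R^n$. We measure gains by
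\[
\Delta(a,b)=\frac{\sigma^4_{e^{(a)}}}{\sigma_a^2}+\frac{\sigma^4_{e^{(b)}}}{\sigma_b^2}
=\sigma^2_{e^{(a)}}(1-R_a^2)+\sigma^2_{e^{(b)}}(1-R_b^2),
\]
with $0/0=0$. This vanishes only when both outcome vectors are exactly linear, in which case $\hat\tau_{\OLS}=\tau$ for every assignment.

\subsection{A general improvement of the OLS adjusted ACE estimator}

Fix $N$ with $d<N\leq n_A$. The next two conditions concern a set $D$ of $N$ units. They restrict only the covariates and the design.

\begin{condition}\label{c:var}
There is $\kappa>0$ such that, for every $C\subset D$ of size $N-1$ and all $a,b$,
\begin{equation}\label{e:var}
\Var(\ell\mid C\subset A)\geq\kappa\sum_{j\notin C}\pi_{j|C}(a)^2 .
\end{equation}
\end{condition}

\begin{condition}\label{c:loo}
There are $K_0>0$ and Borel functions $G_j^D$ of $a_{D\setminus j}$, $j\in D$, such that for all $a$,
\[
\cP_D(a):=\sum_{j\in D}\pi_{j|D\setminus j}(a)\,G_j^D\ \geq\ \frac1{K_0}\sum_{j\in D}(G_j^D)^2 .
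\]
\end{condition}

Condition~\ref{c:loo} says that adding $G_j^D/K_0$ to each leave-one-out prediction lowers the total squared prediction error by at least $\cP_D/K_0$, for every response vector. Condition~\ref{c:var} allows this gain to be passed on to the ACE, as follows.

Let $\bar\bq_C$ and $\Psi_C$ be the mean and covariance of $\bq_A$ given $C\subset A$. Define the matrix $\Lambda_C$ by $\Lambda_C^T(a,b)=(\pi_{j|C}(a))_{j\notin C}$, and put $\zeta_C=\Lambda_C^T\Psi_C^{+}(\bq_A-\bar\bq_C)$, where $+$ denotes the pseudoinverse. The vector $\zeta_C$ does not involve the outcomes. For a family $\cD$ of sets of size $N$, define
\begin{equation}\label{e:star}
\hat\tau_{\cD}=\hat\tau_{\OLS}-\frac{\kappa}{K_0n}\ \ave_{C\subset A,\ |C|=N-1}\ \sum_{j\notin C:\ C\cup j\in\cD}\zeta_{C,j}\,G_j^{C\cup j}(a_C),
\end{equation}
where $\ave$ is the arithmetic mean.

\begin{thm}\label{t:general}
Suppose that every $D\in\cD$ satisfies Conditions~\ref{c:var} and~\ref{c:loo} with the same $\kappa$ and $K_0$. Then, for all $a,b$, we have $E\hat\tau_{\cD}=E\hat\tau_{\OLS}$ and
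\[
\Var(\hat\tau_{\cD})\leq\Var(\hat\tau_{\OLS})-\frac{\kappa(n-N+1)}{K_0Nn^2}\ \ave_{|D|=N}\big[1\{D\in\cD\}\cP_D(a)\big].
\]
\end{thm}

Most of the work lies in verifying the two conditions with $\cP_D>0$.

\subsection{OLS adjusted ACE estimator in high-dimension}

\begin{condition}\label{c:gauss}
The $\bx_i$ are drawn independently from a nondegenerate normal distribution and then held fixed. Moreover, $n_A/n\to p_A$ and $p/n\to\gamma$, where $0<\gamma<\min(p_A,1-p_A)$.
\end{condition}

\begin{thm}\label{t:high}
Under Condition~\ref{c:gauss} there is $c=c(\gamma,p_A)>0$ such that, with probability tending to one, $X$ has the following property. There is an estimator $\hat\tau^*$ such that, for all $a,b\in\R^n$,
\[
E\hat\tau^*=E\hat\tau_{\OLS},\qquad \MSE(\hat\tau^*)\leq\MSE(\hat\tau_{\OLS})-\frac cn\,\Delta(a,b).
\]
\end{thm}

\begin{remark}
The estimator $\hat\tau^*$ is the average of \eqref{e:star} and its counterpart for the control group, with $N$ slightly larger than $p$. The leading part of $G_j^D$ shrinks the prediction for unit $j$ toward the other outcomes, by a ratio of a residual to a total sum of squares. It is thus a James-Stein rule. A second part cancels the cubic term mentioned in the Introduction.
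\end{remark}

To assess the size of the gain, let $E_s$ denote the average over independent $a,b\sim\mathcal N(0,I+sH)$. The parameter $s\geq0$ is the signal strength.

\begin{thm}\label{t:optimal}
Under Condition~\ref{c:gauss}, with probability tending to one, the following holds for all $s\geq0$: $E_s\MSE(\hat\tau_{\OLS})\leq K/n$, and
\[
\frac{c}{n(1+s)}\leq E_s\big[\MSE(\hat\tau_{\OLS})-\MSE(\hat\tau^*)\big]\leq\sup_{\hat\tau}E_s\big[\MSE(\hat\tau_{\OLS})-\MSE(\hat\tau)\big]\leq\frac{K}{n(1+s)} .
\]
\end{thm}

\begin{remark}
For bounded $s$, therefore, $\hat\tau^*$ removes a fraction of the average risk that stays bounded away from zero. For every $s$ it achieves a fixed share of the gain available to any estimator, even one that knows $s$ and is allowed to lose to OLS elsewhere.
\end{remark}

\subsection{OLS adjusted ACE estimator in low-dimension}

Inadmissibility needs neither normal covariates nor large $p$.

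\begin{condition}\label{c:density}
The dimension $p$ is fixed, $\bx_1,\bx_2,\dots$ are drawn independently from a density on $\R^p$ and then held fixed, and $n_A,n_B\to\infty$.
\end{condition}

\begin{thm}\label{t:low}
Assume Condition~\ref{c:density} and $p\geq2$. Almost surely, $\hat\tau_{\OLS}$ is inadmissible for all large $n$. More precisely, an estimator of the form \eqref{e:star} has the same bias and no larger variance for all $a,b$. Its variance is strictly smaller for every $b$ and every $a$ outside a proper linear subspace.
\end{thm}

\subsection{Ridge adjusted ACE estimator}

\begin{thm}\label{t:ridge}
(i) For all $n_A,n_B,p,X$ and all $\lambda_a,\lambda_b\in(0,\infty]$, $\hat\tau_{\Ridge}$ is admissible.

(ii) Let $p=1$. An estimator whose risk never exceeds that of $\hat\tau_{\OLS}$ coincides with $\hat\tau_{\OLS}$ whenever $a$ or $b$ lies in $\col(Z)$. Hence the last assertion of Theorem~\ref{t:low} fails for $p=1$.
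\end{thm}

\begin{remark}
Taking $b=0$ as known gives the problem of estimating a population mean from a simple random sample, and $\hat\tau_{\OLS}$ becomes the survey regression estimator. The correction in \eqref{e:star} uses only $a_A$, and the proof of Theorem~\ref{t:ridge}(ii) keeps $b$ fixed. So under Condition~\ref{c:density}, almost surely for large $n$, the regression estimator is admissible if and only if $p\leq1$. The case $p=0$ is due to Joshi \cite{Joshi65}. Counting the intercept, the threshold is Stein's three dimensions.
\end{remark}

\begin{remark}
Theorem~\ref{t:ridge} does not say that the Ridge dominates OLS. A fixed penalty loses when the outcomes are exactly linear, so a dominating rule has to choose its shrinkage from the data.
\end{remark}

\section{Conclusion}

Randomization by itself produces a Stein phenomenon. With at least two continuous covariates and enough units, the OLS adjusted ACE estimator can be improved for all potential outcomes at once, with no change in bias. When $p$ is proportional to $n$ the improvement is of first order. Penalizing all the slopes restores admissibility.

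The results have three limitations. First, \eqref{e:star} averages over exponentially many subsets and assignments, and our constants are small, so we offer it as a proof of what is possible rather than as an algorithm. Second, the first order gain is proved for Gaussian covariates only, although Theorem~\ref{t:general} and Lemma~\ref{l:loohigh} below are deterministic. Third, for two groups and $p=1$, Theorem~\ref{t:ridge}(ii) restricts any improvement but does not decide admissibility.

\appendix

\section{Proof of the results}

\subsection{Proof of Theorem~\ref{t:general}}

Inequality \eqref{e:var} reads $\Psi_C\succeq\kappa\Lambda_C\Lambda_C^T$. Hence $\col(\Lambda_C)\subset\col(\Psi_C)$ and $\Lambda_C^T\Psi_C^+\Lambda_C\preceq I/\kappa$. Conditionally on $C\subset A$, it follows that
\[
E\zeta_C=0,\qquad E(\zeta_{C,j}\,\ell)=\pi_{j|C}(a),\qquad E\zeta_C\zeta_C^T\preceq I/\kappa .
\]
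Draw $C$ uniformly among the subsets of $A$ of size $N-1$. Then $C$ is uniform among all sets of that size, and given $C$ the set $A$ is uniform among those containing $C$. Let $g$ be the inner sum in \eqref{e:star}. Given $C$, the numbers $G_j^{C\cup j}(a_C)$ are constants. Counting the pairs $(C,j)$ through $D=C\cup j$ gives
\[
Eg=0,\qquad E(\ell g)=\Gamma:=\frac{n-N+1}{N}\ave_{|D|=N}\big[1\{D\in\cD\}\cP_D\big],\qquad Eg^2\leq\frac{K_0\Gamma}{\kappa}.
\]
Now $n(\hat\tau_{\cD}-\tau)=\ell-(\kappa/K_0)E(g\mid A)$. By Jensen's inequality its second moment is at most $E\ell^2-\kappa\Gamma/K_0$. \qed

\subsection{Some useful lemmas}

Let $S\subset S'$ and $T=S'\setminus S$. The vector $a_{S'}-Z_{S'}\hat\theta_S(a)$ equals $Q_Sa_S$ on $S$, and that part is fixed by $Q_{S'}$. Applying $Q_{S'}$ and the Woodbury formula gives
\begin{equation}\label{e:resid}
(Q_{S'}a_{S'})_T=(I+Z_TM_S^{-1}Z_T^T)^{-1}\big(\pi_{j|S}(a)\big)_{j\in T}.
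\end{equation}
In particular, the prediction errors on $T$ have at least the norm of the residuals on $T$.

An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O(n^{-k})$ for every $k$. We write $Y=O_\prec(\alpha)$ if $|Y|\leq n^{\delta}\alpha$ w.o.p.\ for every $\delta>0$. OLS is unchanged by invertible affine maps of the covariates, so under Condition~\ref{c:gauss} we take $\bx_i\sim\mathcal N(0,I)$. The first lemma collects standard facts.

\begin{lem}\label{l:gauss}
Assume Condition~\ref{c:gauss}.
\begin{enumerate}
\item[(i)] Let $|S|\geq(1+c)p$ and $J=\{\sum_{i\in S}(\bx_i-\bar\bx_S)(\bx_i-\bar\bx_S)^T\}^{-1}$. Then w.o.p.\ $\|Z\|^2\leq Kn$, $\|\bar\bx_S\|\leq K$ and $\|J\|\leq\|M_S^{-1}\|\leq K/n$. Each fixed moment of $\|Z\|^2\|M_S^{-1}\|$ is polynomially bounded for large $n$.
\item[(ii)] A polynomial $f$ of bounded degree in Gaussian variables is $O_\prec((Ef^2)^{1/2})$.
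\item[(iii)] If $EY^2$ is polynomially bounded and $\cG$ holds w.o.p., then $E(|Y|1_{\cG^c}\mid X)\leq n^{-10}$ w.o.p.
\end{enumerate}
\end{lem}

The next two lemmas verify Conditions~\ref{c:loo} and~\ref{c:var} in high-dimension.

\begin{lem}\label{l:loohigh}
For each $0<\varepsilon\leq1/200$ there are $\eta\in(0,\varepsilon/2)$ and $K_0$ with the following property. If all entries of $Q_D-\varepsilon I$ are at most $\eta$ in absolute value, then $D$ satisfies Condition~\ref{c:loo} with $\cP_D\geq\RSS_D^2/(4\TSS_D)$.
\end{lem}

\begin{lem}\label{l:varhigh}
Assume Condition~\ref{c:gauss}, and let $C$ be a nonrandom set with $|C|/n\to\gamma'\in(\gamma,p_A)$. There is $\kappa=\kappa(\gamma,\gamma',p_A)>0$ such that w.o.p.\ \eqref{e:var} holds for all $a,b$.
\end{lem}

The following two do the same in low-dimension.

\begin{lem}\label{l:loolow}
Let $d\geq3$. Take $d+1$ points of $\R^p$, any $d$ of them affinely independent, and let $Z^0$ be the design with three units at each point. If $Z_D$ is close enough to $Z^0$, then $D$ satisfies Condition~\ref{c:loo} with $\cP_D\geq\RSS_D^2/\|a_D\|^2$.
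\end{lem}

\begin{lem}\label{l:varlow}
Let $|C|\geq d\geq2$, $n_A\geq|C|+2d$ and $n_B\geq2d$. For Lebesgue almost every $X$ there is $\kappa>0$ such that \eqref{e:var} holds for all $a,b$.
\end{lem}

The last lemma combines Blyth's method \cite{Blyth} with Joshi's induction over coordinate subspaces \cite{Joshi65}.

\begin{lem}\label{l:blyth}
Let $Q\succeq0$ be an $m\times m$ matrix with $\dim\ker Q\leq2$. For finitely many indices $\alpha$, let $O_\alpha\subset\{1,\dots,m\}$ and $\ell_\alpha(y)=s_\alpha^TQy$, where $s_\alpha$ vanishes on $O_\alpha$. If Borel functions $g_\alpha$ of $y_{O_\alpha}$ satisfy $\sum_\alpha(\ell_\alpha+g_\alpha)^2\leq\sum_\alpha\ell_\alpha^2$ on $\R^m$, then every $g_\alpha$ is identically zero.
\end{lem}

\subsection{Proof of Theorems}

\subsubsection{Proof of Theorem~\ref{t:high}}

Choose $\varepsilon\leq1/200$ with $\gamma/(1-\varepsilon)<\min(p_A,1-p_A)$, and let $N=\lceil d/(1-\varepsilon)\rceil$. Let $\cD$ consist of the sets that satisfy the hypothesis of Lemma~\ref{l:loohigh} and satisfy Condition~\ref{c:var} with the $\kappa$ of Lemma~\ref{l:varhigh}.

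For fixed $D$, the matrix $Q_D$ projects onto a uniformly random subspace of $\one^\perp$ of dimension $N-d$. For a unit vector $u\perp\one$, the variable $u^TQ_Du$ is therefore beta distributed, with both parameters of order $n$ and mean tending to $\varepsilon$. By polarization and Lemma~\ref{l:varhigh}, $D\in\cD$ w.o.p. By Markov's inequality, w.o.p.\ at most a fraction $n^{-2}$ of all sets of size $N$ lie outside $\cD$. Fix such an $X$.

Call a set $C$ of size $N-1$ good if $C\cup j\in\cD$ for all $j\notin C$. At most a fraction $1/n$ of these sets are not good. For $D\in\cD$,
\[
\RSS_D=\sum_{j\in D}(Q_D)_{jj}^2\,\pi_{j|D\setminus j}^2\geq\frac{\varepsilon^2}4\sum_{j\in D}\pi_{j|D\setminus j}^2 .
\]
Together with \eqref{e:resid} this gives
\[
\ave_D\big[1_{\cD}\RSS_D\big]\geq\frac{\varepsilon^2N}{4n}\ave_C\Big[1\{C\text{ good}\}\sum_{j\notin C}(e_j^{(a)})^2\Big]\geq\frac{\varepsilon^2N}{4n}\Big(1-\frac Nn\Big)\|e^{(a)}\|^2 .
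\]
Since $\TSS_D\leq(n-1)\sigma_a^2$, Lemma~\ref{l:loohigh} and Jensen's inequality yield $\ave_D[1_{\cD}\cP_D]\geq cn\,\sigma^4_{e^{(a)}}/\sigma_a^2$. By Theorem~\ref{t:general}, $\hat\tau_{\cD}$ gains at least $(c/n)\sigma^4_{e^{(a)}}/\sigma_a^2$. Exchanging the groups gives an estimator that gains $(c/n)\sigma^4_{e^{(b)}}/\sigma_b^2$. Let $\hat\tau^*$ be the average of the two, and use the convexity of the risk. \qed

\subsubsection{Proof of Theorem~\ref{t:optimal}}

The first $n$ coordinates of $\bq_A$ form a vector $u$ with $u_A=Z_AM_A^{-1}Z_B^T\one$ and $u_B=-\one$. Thus $Hu=0$. With $\vartheta=\|Z\|^2\|M_A^{-1}\|\geq1$ we have $\|u_A\|^2\leq n\vartheta$, and so $E_s(u^Ta)^2=\|u\|^2\leq2n\vartheta$.

The estimator with the smallest average risk is the posterior mean of $\tau$. It improves on OLS by $n^{-2}$ times the mean square of $E_s(\ell\mid a_A,b_B)$. On $\col(Z_A)$, which contains $u_A$, the block $H_{AA}$ has eigenvalues at least $1/\vartheta$. So for given $A$ the treatment group contributes
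\[
u_A^T(I+sH_{AA})^{-1}u_A\leq\frac{n\vartheta^2}{1+s}.
\]
The control group is handled in the same way, and $E(\vartheta^2\mid X)\leq K$ w.o.p.\ by Lemma~\ref{l:gauss}. This proves both upper bounds. The lower bound follows from Theorem~\ref{t:high} and
$E_s(\sigma^4_{e^{(a)}}/\sigma_a^2)\geq(E_s\sigma^2_{e^{(a)}})^2/E_s\sigma_a^2\geq c/(1+s)$. \qed

\subsubsection{Proof of Theorem~\ref{t:low}}

The support of the distribution contains $d+1$ points as in Lemma~\ref{l:loolow}. Almost surely, each neighborhood of each point contains infinitely many $\bx_i$. So some fixed set $D$ of $N=3(d+1)$ units satisfies Condition~\ref{c:loo}, with $\cP_D(a)>0$ unless $a_D\in\col(Z_D)$. By Lemma~\ref{l:varlow}, almost surely $D$ satisfies Condition~\ref{c:var} for all large $n$. Apply Theorem~\ref{t:general} with $\cD=\{D\}$. \qed

\subsubsection{Proof of Theorem~\ref{t:ridge}}

Define $Q^a$ by $a^TQ^aa=\min_{\alpha,\beta}\{\|a-\alpha\one-X\beta\|^2+n_A\lambda_a\|\beta\|^2\}$. Let $\hat a$ equal $a$ on $A$ and the fitted values from $A$ on $B$. The intercept is unpenalized, so the treatment part of the estimator is the mean of $\hat a$. Also, $\hat a$ minimizes the quadratic form over the coordinates in $B$, so $(Q^a\hat a)_B=0$. No nonzero vector of $\ker Q^a$ vanishes on $A$, so $Q^a_{BB}$ is invertible and
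\[
\one^T(\hat a-a)=-\one^T(Q^a_{BB})^{-1}(Q^aa)_B .
\]
This has the form required in Lemma~\ref{l:blyth}, and the same holds for $b$.

For (i), apply that lemma to $y=(a,b)$ and the block diagonal matrix with blocks $Q^a$ and $Q^b$. Its kernel has dimension two. The index $\alpha$ is the assignment, $O_\alpha$ is the set of observed coordinates, and $g_\alpha=n(\hat\tau-\hat\tau_{\Ridge})$ for a competitor $\hat\tau$.

For (ii), fix $b\in\col(Z)$. The control part then makes no error. Apply the lemma to $y=a$ with $\lambda_a=0$, where $\ker Q^a=\col(Z)$ has dimension two. The case $a\in\col(Z)$ is symmetric. \qed

\subsection{Proof of Lemmas}

Symbols introduced in a proof are local to it.

\subsubsection{Proof of Lemma~\ref{l:gauss}}

The singular values of an $m\times p$ standard Gaussian matrix, $m\geq p$, lie within $\sqrt p+s$ of $\sqrt m$ with probability at least $1-2e^{-s^2/2}$ \cite{DavidsonSzarek}. The matrix $J^{-1}$ is Wishart with $|S|-1$ degrees of freedom, and
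\[
M_S^{-1}=\begin{pmatrix}|S|^{-1}+\bar\bx_S^TJ\bar\bx_S&-\bar\bx_S^TJ\\-J\bar\bx_S&J\end{pmatrix}.
\]
This gives the norm bounds in (i). For the moments, use $\|J\|\leq\tr J$ and $1/J_{ii}\sim\chi^2_{|S|-p}$. Part (ii) follows from the hypercontractive bound $\|f\|_{L^k}\leq(k-1)^{\deg(f)/2}\|f\|_{L^2}$, $k\geq2$ \cite{Janson}. Part (iii) follows from the Cauchy-Schwarz and Markov inequalities. \qed

\subsubsection{Proof of Lemma~\ref{l:loohigh}}

Constants here depend only on $\varepsilon$, and $\eta$ is taken small enough.

\emph{Step 1: normalization.} Write $Q=Q_D$ and $f_j=Q\delta_j$. Fix a reference unit $o\in D$. All indices below run over $D\setminus o$. Put
\[
y_j=Q_{jj}^{1/2}(a_j-a_o),\qquad \nu_j=Q_{jj}^{-1/2}f_j,\qquad e=\sum_jy_j\nu_j=Qa_D,\qquad c_j=\nu_j^Te=Q_{jj}^{1/2}\pi_{j|D\setminus j}.
\]
The $\nu_j$ are unit vectors, and $g_{jl}=\nu_j^T\nu_l$ satisfies $|g_{jl}|\leq K\eta$ for $j\neq l$. Let $L=1/(2\varepsilon)\geq100$. Since $\sum_jf_jf_j^T=Q-f_of_o^T$,
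\begin{equation}\label{e:frame}
LQ\preceq\sum_j\nu_j\nu_j^T\preceq4LQ .
\end{equation}
From $Q^2=Q$, eliminating $f_o$, we get $f_j=\sum_l\tilde Q_{jl}f_l$ with $\tilde Q_{jl}=Q_{jl}+Q_{jo}Q_{ol}/(1-Q_{oo})$. The matrix $\tilde Q$ is symmetric and $\sum_l\tilde Q_{jl}^2\leq5\varepsilon$. Solving for $f_j$ and rescaling gives
\begin{equation}\label{e:rep}
\nu_j=\sum_{l\neq j}k_{jl}\nu_l,\qquad |k_{jl}|\leq K\eta,\qquad \sum_lk_{jl}^2\leq1,\qquad\sum_jk_{jl}^2\leq1 .
\end{equation}

Let $\rho=\|e\|$, $R^2=\|y\|^2+\rho^2$ and $\omega=\rho^4/R^2$. We will find functions $G_j$, not depending on $y_j$, with
\begin{equation}\label{e:goal}
\sum_jc_jG_j\geq\omega,\qquad\sum_jG_j^2\leq K\omega .
\end{equation}
The lemma then follows by taking $Q_{jj}^{1/2}G_j$, with $G_o=0$, and averaging over $o$. Indeed, $R^2\leq2\sum_j(a_j-a_o)^2$ has average at most $4\TSS_D$, so by Jensen's inequality $\omega$ has average at least $\RSS_D^2/(4\TSS_D)$.

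\emph{Step 2: shrinkage.} The vectors $y^{(j)}=y-c_j\delta_j$ and $e^{(j)}=e-c_j\nu_j$ do not depend on $y_j$. The normalization was chosen so that the terms in $c_j^2$ cancel in
\[
R_j^2:=\|y^{(j)}\|^2+\|e^{(j)}\|^2=R^2-2y_jc_j\leq2R^2 .
\]
Let $\alpha_j=\|e^{(j)}\|^2/R_j^2\leq1$, with $0/0=0$. If $\rho\leq R/3$, then $R_j\geq R-\sqrt2\rho\geq R/2$. Hence $\alpha_j\leq9\rho^2/R^2$ in all cases.

Put $G_j^0=-\alpha_j(y_j-c_j)$. By \eqref{e:frame}, $\sum_j(G_j^0)^2\leq K\omega$. Using $R^2\alpha_j=\rho^2-c_j^2+2y_jc_j\alpha_j$ and $\sum_jy_jc_j=\rho^2$, we obtain
\[
\sum_jc_jG_j^0=\sum_j\alpha_jc_j^2-\frac2{R^2}\sum_j\alpha_jc_j^2y_j^2-\omega+\frac1{R^2}\sum_jy_jc_j^3 .
\]
The second term is at most $18\omega$ in absolute value. Any three of the $\nu_j$ are nearly orthonormal, so at most two indices have $c_j^2>\rho^2/2$. Each other index has $\alpha_j\geq\rho^2/(4R^2)$. The first term is therefore at least $(L-2)\omega/4\geq24\omega$, and
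\begin{equation}\label{e:base}
\sum_jc_jG_j^0\geq5\omega+R^{-2}\sum_jy_jc_j^3 .
\end{equation}

\emph{Step 3: cancelling the cubic term.} For $j\neq l$ let $B_{lj}=c_l(\nu_j^Te^{(l)})^2=c_l(c_j-g_{jl}c_l)^2$. Expanding,
\[
B_{lj}+2g_{jl}B_{jl}=(1-4g_{jl}^2)c_j^2c_l+g_{jl}^2c_l^3+2g_{jl}^3c_j^3 .
\]
Multiply by $\tilde k_{jl}=k_{jl}/(1-4g_{jl}^2)$ and sum over $l\neq j$. By \eqref{e:rep},
\[
\sum_{l\neq j}\tilde k_{jl}(B_{lj}+2g_{jl}B_{jl})=c_j^3+\sum_lE_{jl}c_l^3,
\]
where $E_{jl}=\tilde k_{jl}g_{jl}^2$ for $l\neq j$ and $E_{jj}=2\sum_{l\neq j}\tilde k_{jl}g_{jl}^3$. By \eqref{e:frame}, \eqref{e:rep} and the Cauchy-Schwarz inequality, the absolute row and column sums of $E$ are at most $K\eta$. So $\|E\|\leq1/2$.

For a vector $\xi$, let $s=(I+E^T)^{-1}\xi$ and define
\[
W_{lj}(\xi)=s_j\tilde k_{jl}+2g_{jl}s_l\tilde k_{lj},\qquad q_l(\xi)=\sum_{j\neq l}W_{lj}(\xi)(\nu_j^Te^{(l)})^2 .
\]
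Both are linear in $\xi$, and $\sum_lc_lq_l(\xi)=\sum_j\xi_jc_j^3$. The rows $W_l$ satisfy
\[
\|W_l(\xi)\|\leq K\eta\|\xi\|,\qquad\sum_l\|W_l(\xi)\|^2\leq K\|\xi\|^2,\qquad|q_l(\xi)|\leq4L\|e^{(l)}\|^2\|W_l(\xi)\| .
\]
Put $G_l^1=-q_l(y^{(l)})/R_l^2$, which does not depend on $y_l$. Then $|G_l^1|\leq4L\alpha_l(\|W_l(y)\|+K\eta|c_l|)$. This gives $\sum_l(G_l^1)^2\leq K\omega$ and $\max_l|G_l^1|\leq K\eta\rho^2/R$. Moreover,
\[
R^2G_l^1=-q_l(y)+c_lq_l(\delta_l)+2y_lc_lG_l^1 .
\]
Multiplying by $c_l$, summing, and using $\sum_lc_l^2\leq4L\rho^2$, we get
\[
\sum_lc_lG_l^1\geq-R^{-2}\sum_jy_jc_j^3-K\eta\,\omega .
\]
With \eqref{e:base}, this shows that $G_j=G_j^0+G_j^1$ satisfies \eqref{e:goal}. \qed

\subsubsection{Proof of Lemma~\ref{l:varhigh}}

Let $F$ be the complement of $C$. Subtracting $(a_C,Z_F\hat\theta_C(a))$ from $a$ and $(b_C,Z_F\hat\theta_F(b))$ from $b$ changes $\ell$ by a constant on $\{C\subset A\}$. So we may assume that $a_C=b_C=0$ and $Z_F^Tb_F=0$. Then $\pi_{j|C}(a)=a_j$, and it suffices to bound the variance below by a multiple of $S^2=\|a\|^2+\|b\|^2$. In Steps 1 and 2, expectations are over the assignment given $C\subset A$, with $X$ fixed.

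\emph{Step 1: second and third differences.} Let $n_0=\min(n_A-|C|,n_B)$, which is of order $n$. Choose $n_0$ disjoint ordered pairs at random from $F$, and place the rest of $F$ in the group that still has room. Let independent fair signs $\epsilon_s$ decide which member of pair $s$ is treated. This generates $A$ with the correct law.

Let $\partial_sf=\{f(\epsilon_s=1)-f(\epsilon_s=-1)\}/2$. Expand $\ell$ as a multilinear polynomial in the signs, and let $V_k$ be the mean square of its part of degree $k$. Then $\Var(\ell)\geq\sum_{k\geq1}V_k$, and
\[
\cE_r:=\binom{n_0}{r}E(\partial_1\cdots\partial_r\ell)^2=\sum_k\binom krV_k .
\]
Splitting the sum at any $k_0>2$ gives $\cE_2\leq k_0^2\Var(\ell)+3\cE_3/(k_0-2)$. So it suffices to prove that w.o.p., for all $a,b$,
\begin{equation}\label{e:E23}
\cE_2\geq cS^2,\qquad\cE_3\leq KS^2 .
\end{equation}

\emph{Step 2: localization.} Let $U$ consist of the units in the first $m=\lfloor n^{1/10}\rfloor$ pairs. Put $A_0=A\setminus U$ and $B_0=B\setminus U$. For $i\in U$ let $u_i=\pi_{i|A_0}(a)$ and $u_i'=\pi_{i|B_0}(b)$, and put $P=(\|u\|^2+\|u'\|^2)/m$.

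Steps 3 and 4 show the following. For fixed $A_0$, $B_0$ and pairs, w.o.p.\ over $X$, for all $a,b$ and all $\epsilon_1,\dots,\epsilon_m$,
\begin{equation}\label{e:local}
\ave_{r<s\leq m}(\partial_r\partial_s\ell)^2\geq\frac{cP}{n},\qquad\ave_{q<r<s\leq m}(\partial_q\partial_r\partial_s\ell)^2\leq\frac{KP}{n^2}.
\end{equation}
We first deduce \eqref{e:E23}. Let $\vartheta=\|Z\|^2\max(\|M_{A_0}^{-1}\|,\|M_{B_0}^{-1}\|)$, and let $\cG$ be the event that \eqref{e:local} holds and $\vartheta\leq K$. By Lemma~\ref{l:gauss}, w.o.p.\ $X$ satisfies $E(\vartheta1_{\cG^c})\leq n^{-10}$ and $\|Z\|^2\|M_C^{-1}\|\leq K$.

Given $A_0$, the set $U$ is uniform in $F\setminus A_0$. Given $B_0$, it is uniform in $F\setminus B_0$. Apply \eqref{e:resid} with $S'$ equal to the whole population for $a$, and with $S'=F$ for $b$. This gives
\[
EP\geq\frac2{|F|}\big(\|e_F^{(a)}\|^2+\|b\|^2\big)\geq\frac{cS^2}{n},
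\]
where the last step uses \eqref{e:resid} for the fit on $C$. In the other direction, the squared prediction errors from $A_0$ and $B_0$ sum to at most $K\vartheta S^2$. Hence $P\leq K\vartheta S^2$ and $EP\leq KS^2/n$. Finally, $\ell^2\leq Kn\vartheta S^2$ for all values of the $m$ signs. Thus $\cG^c$ contributes $O(n^{-6}S^2)$ to both $EP$ and $\cE_3$. Since the pairs are exchangeable, \eqref{e:local} implies \eqref{e:E23}.

\emph{Step 3: expansion and the upper bound.} Primes denote the analogous quantities for $B_0$. For $i,k\in U$ let $h_{ik}=\bz_i^TM_{A_0}^{-1}\bz_k$ and $w_i=\bz_i^TM_{A_0}^{-1}\bt$. If $T$ is the treated part of $U$, the Woodbury formula gives
\begin{equation}\label{e:wood}
\bt^T\hat\theta_A(a)=\bt^T\hat\theta_{A_0}(a)+w_T^T(I+h_{TT})^{-1}u_T .
\end{equation}

Condition on the covariates outside $U$, and assume that they satisfy the bounds of Lemma~\ref{l:gauss}(i). Let $J$ be the matrix of that lemma for $A_0$, so that $0\leq\tr J\leq K$. Let $(\theta_0,\theta_1)=M_{A_0}^{-1}\sum_{i\notin U}\bz_i$, a vector of bounded norm. By Lemma~\ref{l:gauss}(ii), for $i\neq k$,
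\begin{gather*}
h_{ii}=\tr J+O_\prec(n^{-1/2}),\qquad h_{ik}=\bx_i^TJ\bx_k+O_\prec(n^{-1})=O_\prec(n^{-1/2}),\\
w_i=\tilde w_i+O_\prec(mn^{-1/2}),\qquad\text{where }\ \tilde w_i=\tr J+\theta_0+\bx_i^T\theta_1 .
\end{gather*}
The first of the equations defining $(\theta_0,\theta_1)$ gives $\theta_0+\bar\bx_{A_0}^T\theta_1\geq1$. So the $\tilde w_i$ are independent Gaussian variables with $c\leq E\tilde w_i^2\leq K$. It follows that w.o.p.\ $\|\tilde w\|^2\geq cm$ and, for every $k$,
\begin{equation}\label{e:rows}
\sum_{i\neq k}(1+w_i^2)h_{ik}^2\leq Km/n .
\end{equation}
For \eqref{e:rows}, substitute the approximations above and condition on $\bx_k$. The terms are then independent with means $O(1/n)$.

Expand the inverse in \eqref{e:wood} around its diagonal. The result is a sum, over walks $i_0,\dots,i_j$ in $T$ with distinct consecutive entries, of
\[
(-1)^j\,w_{i_0}h_{i_0i_1}\cdots h_{i_{j-1}i_j}u_{i_j}\Big/\prod_{l=0}^j(1+h_{i_li_l}).
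\]
The walks with $j\geq j_0$ contribute $O_\prec(m^{j_0+1}n^{-j_0/2})\sqrt P$ in total, uniformly in $u$. The operator $\partial_s$ removes every walk that avoids pair $s$.

A third difference therefore consists of a bounded number of walks with $j=2$, visiting three distinct pairs, and a remainder $o(n^{-1})\sqrt P$. By \eqref{e:rows}, the sum of $w_i^2h_{ik}^2h_{kl}^2u_l^2$ over distinct $i,k,l$ is at most $K(m/n)^2\|u\|^2$. The control group is treated identically. Dividing by $\binom m3$ proves the second bound in \eqref{e:local}.

\emph{Step 4: the lower bound.} Let $g_{ik}=\sqrt n\,\bx_i^TJ\bx_k/(1+\tr J)^2$. Let $\sigma_i=\pm1$ according as $i$ is the first or second member of its pair. The same expansion gives $4\sqrt n\,\partial_r\partial_s\ell=Y_{rs}+o(\sqrt P)$, where
\[
Y_{rs}=\sum_{i\in r,\,k\in s}\sigma_i\sigma_k\big\{-g_{ik}(\tilde w_iu_k+\tilde w_ku_i)+g_{ik}'(\tilde w_i'u_k'+\tilde w_k'u_i')\big\}=:\mathbf g_{rs}^T\mathbf v_{rs}.
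\]
Here $\mathbf g_{rs}\in\R^8$ lists the four couples $(g_{ik},g_{ik}')$.

We first show that the two groups cannot cancel each other. Let $\Gamma$ be $n$ times the Gram matrix of $J/(1+\tr J)^2$ and $J'/(1+\tr J')^2$ in the Frobenius inner product. Then $\Gamma\preceq KI$, and we claim that $\Gamma\succeq cI$ w.o.p. The matrices $W=J^{-1}$ and $W'=J'^{-1}$ are independent Wishart matrices of norm at most $Kn$, and $\alpha J+\beta J'=J(\alpha W'+\beta W)J'$. The sums of $W_{ij}^2$ and of $W_{ij}'^2$ over $i\neq j$ have means of order $n^3$, while the sum of $W_{ij}W_{ij}'$ has mean zero. All three have standard deviation $O(n^2)$, by the Gaussian Poincar\'e inequality. By Lemma~\ref{l:gauss}(ii), w.o.p.
\[
\|\alpha J+\beta J'\|_F^2\geq cn^{-4}\|\alpha W'+\beta W\|_F^2\geq c(\alpha^2+\beta^2)/n\qquad\text{for all }\alpha,\beta .
\]
This proves the claim, and we add it to the event on which we condition.

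Write $\mathbf g_{rs}\mathbf g_{rs}^T=I_4\otimes\Gamma+\Xi_{rs}$. We have $\sum_{i,k}(\tilde w_iu_k+\tilde w_ku_i)^2\geq2\|\tilde w\|^2\|u\|^2$, and the terms with $i,k$ in one pair contribute only $O_\prec(1)\|u\|^2$. Therefore
\begin{equation}\label{e:main}
\sum_{r\neq s}\mathbf v_{rs}^T(I_4\otimes\Gamma)\mathbf v_{rs}\geq cm^2P .
\end{equation}

It remains to bound $\sum_{r\neq s}\mathbf v_{rs}^T\Xi_{rs}\mathbf v_{rs}$. Let $\xi_{rs}$ be a fixed entry of $\Xi_{rs}$, with $\xi_{rr}=0$. Up to exchanging $r$ and $s$, the sum consists of a bounded number of terms of the forms
\begin{equation}\label{e:types}
\sum_r\mu_r\mu_r^*\sum_s\xi_{rs}\psi_s\psi_s^*,\qquad\sum_{r,s}(\mu_r\psi_r)\,\xi_{rs}\,(\mu_s^*\psi_s^*).
\end{equation}
Here $\mu_r,\mu_r^*$ are entries of $u$ or $u'$ in pair $r$, and $\psi_r,\psi_r^*$ are entries of $\tilde w$ or $\tilde w'$ in that pair.

Condition further on the covariates of two pairs $r\neq r'$. For the other pairs $s$, the vectors $(\mathbf g_{rs},\mathbf g_{r's},\psi_s,\psi_s^*)$ are independent and Gaussian, and their $\mathbf g$ parts are centered. For $J_1,J_2\in\{J,J'\}$, Lemma~\ref{l:gauss}(ii) gives
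\[
n\,\bx_i^TJ_1J_2\bx_{i'}=1\{i=i'\}\,n\tr(J_1J_2)+O_\prec(n^{-1/2}),\qquad\sqrt n\,\bx_i^TJ_1\theta_1=O_\prec(n^{-1/2}),
\]
and likewise for $\theta_1'$. So, up to errors $O_\prec(n^{-1/2})$, the vector $\mathbf g_{rs}$ has covariance $I_4\otimes\Gamma$ and is uncorrelated with $\mathbf g_{r's}$, $\psi_s$ and $\psi_s^*$. By Wick's formula, $\xi_{rs}\psi_s\psi_s^*$ and $\xi_{rs}\xi_{r's}$ have conditional means $O_\prec(n^{-1/2})$. Lemma~\ref{l:gauss}(ii) now yields
\[
\sum_s\xi_{rs}\psi_s\psi_s^*=O_\prec(\sqrt m),\qquad\sum_s\xi_{rs}\xi_{r's}=O_\prec(\sqrt m),\qquad\sum_s\xi_{rs}^2=O_\prec(m).
\]
Bounding $\|\xi\xi^T\|$ by its largest absolute row sum gives $\|\xi\|=O_\prec(m^{3/4})$. Hence both forms in \eqref{e:types} are $O_\prec(m^{7/4})P$, uniformly in $u$ and $u'$. With \eqref{e:main} we get $\sum_{r\neq s}Y_{rs}^2\geq cm^2P$. This proves the first bound in \eqref{e:local}. \qed

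\subsubsection{Proof of Lemma~\ref{l:loolow}}

Write $Z=Z_D$, $Q=Q_D$, $V=\col(Z)$, $f_j=Q\delta_j$ and $h_j=\delta_j-f_j$. Decompose $y=a_D$ as $v+e$, with $v\in V$ and $e=Qy$. Put $\omega=\|e\|^4/\|y\|^2$. Call a function \emph{attainable} if it equals $\sum_je_jG_j$, where $G_j$ is Borel, does not depend on $y_j$, and satisfies $G_j^2\leq K\omega$. Attainable functions form a linear space. Since $e_j=Q_{jj}\pi_{j|D\setminus j}$, we need one that is at least $\omega$.

At $Z^0$, let $\lambda$ be the unit vector of coefficients in the linear relation among the $d+1$ distinct rows. It has no zero entry. For units $j\neq k$ at points $\alpha$ and $\beta$, we have $Q_{jk}=(\lambda_\alpha\lambda_\beta-1\{\alpha=\beta\})/3\neq0$. A nonzero vector of $V$ has at least six nonzero entries, so any four of the $f_j$ are linearly independent. Both properties persist near $Z^0$.

For a set $T$ of units, let $P_T$ project onto the span of $\{f_j:j\in T\}$. If $|T|\leq3$, subtract from $y$ the vector supported on $T$ whose residual is $P_Te$, and call the result $y^{(T)}=v^{(T)}+e^{(T)}$. It does not depend on $y_T$. We have $e^{(T)}=e-P_Te$, and for a single unit $v^{(j)}=v-h_je_j/Q_{jj}$. Since $\|y-y^{(T)}\|\leq K\|e\|$ and $\|e^{(T)}\|\leq\min(\|e\|,\|y^{(T)}\|)$,
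\begin{equation}\label{e:ratio}
\|e^{(T)}\|/\|y^{(T)}\|\leq K\|e\|/\|y\| .
\end{equation}

\emph{Step 1: two polynomial identities.}

(a) Every quadratic form in $P_Te$ with trace zero equals $\sum_{j\in T}e_j\,l_j^Te$ for some $l_j\in\col(P_T)$ with $l_j\perp f_j$. Indeed, a symmetric operator on $\col(P_T)$ that is orthogonal to all these forms has every $f_j$, $j\in T$, as an eigenvector. No two of them are orthogonal, so the operator is a multiple of the identity.

(b) Every cubic form on $V^\perp$ equals $\sum_je_jq_j(e^{(j)})$ for some quadratic forms $q_j$. To see this, let a symmetric trilinear form $\Phi$ be orthogonal to all such cubics. Then $\Phi(f_j,\cdot,\cdot)$ vanishes on $f_j^\perp\times f_j^\perp$, so it equals $f_jg_j^T+g_jf_j^T$ for some $g_j\in V^\perp$. With $\alpha_{jk}=g_j^Tf_k/Q_{jk}$, the symmetry of $\Phi(f_j,f_k,\cdot)$ gives
\[
g_j+\alpha_{jk}f_j=g_k+\alpha_{kj}f_k,\qquad j\neq k .
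\]
Summing around a triangle and using linear independence shows that $\alpha_{jk}=\alpha_j$ does not depend on $k$. Thus $g_j-\alpha_jf_j$ is orthogonal to all $f_k$ with $k\neq j$. These span $V^\perp$, because $\sum_kf_k=0$, so $g_j=\alpha_jf_j$. The display becomes $\alpha_jf_j=\alpha_kf_k$, and hence $\Phi=0$.

\emph{Step 2: shrinkage at $Z^0$.} Let $S=\{i,i'\}$ be two units at the same point. Put $r=r_S=(y_i-y_{i'})/\sqrt2$ and $\sigma^2=\sigma_S^2=\|e\|^2-r^2$. The vectors $f_j$, $j\notin S$, span the orthogonal complement of $\delta_i-\delta_{i'}$ in $V^\perp$. Let $k$ be its dimension. The component of $e$ in it has norm $\sigma$.

The residual $r$ is known whenever a unit $j\notin S$ is left out, so we can use it as a scale. Let $\Pi$ project $V$ onto $\{v\in V:v_i=0\}$, which has dimension $d-1\geq2$. For $\nu\geq1$ put
\[
\rho=\nu|r|,\qquad R^2=\rho^2+\|v\|^2,\qquad\phi(v)=\rho^2\,\Pi v/R^2 .
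\]
Derivatives are taken in $v\in V$ with $\rho$ fixed, and constants in this step do not depend on $\nu$. We have $\|\nabla^l\phi\|\leq K\rho^2/R^{l+1}$ for $l\leq2$, and
\begin{equation}\label{e:div}
\dv\phi=\frac{\rho^2\{(d-1)R^2-2\|\Pi v\|^2\}}{R^4}\geq\frac{2\rho^2(\rho^2+v_i^2)}{R^4}\geq\frac{\rho^4}{R^4}+\frac{r^2(r^2+v_i^2)}{\|y\|^4}.
\end{equation}
The first inequality is where $d\geq3$ is used. The second holds because $\rho^2(\rho^2+v_i^2)/R^4$ increases with $\rho$.

Since $\phi_j=0$ for $j\in S$ and $\sum_jh_jh_j^T=I-Q$, the quadratic form in $e$
\[
\frac{\sigma^2}{k}\dv\phi(v)-\sum_{j\notin S}\frac{e_j^2}{Q_{jj}}\,h_j^T\nabla\phi(v)h_j
\]
has trace zero. By (a) it equals $\sum_{j\notin S}e_j\,l_j(v)^Te$, with $l_j(v)$ linear in $\nabla\phi(v)$. Let $R_j$ and $\sigma_j$ be the values of $R$ and $\sigma$ at $y^{(j)}$. Put $G_j=0$ if $j\in S$ or $\rho=0$, and otherwise
\[
G_j=-\phi_j(v^{(j)})+\frac{R_j^2}{R_j^2+\sigma_j^2}\,l_j(v^{(j)})^Te^{(j)} .
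\]
Then $|G_j|\leq K\rho^2/R_j\leq K\rho$. So $G_j$ is continuous, homogeneous of degree one and smooth near $V\setminus\{0\}$, and $\cP_{S,\nu}=\sum_je_jG_j$ is attainable.

Put $m_S=\sigma^2r^2(r^2+v_i^2)/(k\|y\|^4)$. If $\sigma=0$, then $\cP_{S,\nu}=m_S=0$. Otherwise let $x=\rho/(\sigma\|y\|)^{1/2}$. We claim that
\begin{equation}\label{e:onescale}
\cP_{S,\nu}\geq m_S-K\omega\,x\,1\{x\leq K\}.
\end{equation}
Fix a small $c_0>0$ and consider two cases.

(I) Suppose $\sigma\leq c_0R$. Then $\|y\|\leq KR$. Taylor's formula and $e^T\phi(v)=0$ give
\[
\cP_{S,\nu}=\sigma^2\dv\phi/k+O(\rho^2\sigma^3/R^3).
\]
By \eqref{e:div}, $\cP_{S,\nu}-m_S\geq\sigma^2\rho^4/(kR^4)-K\rho^2\sigma^3/R^3$. This is negative only if $\rho^2\leq K\sigma R\leq K\sigma(\rho+\|v\|)$, which forces $x\leq K$. In that case it is at least $-K\omega x^2\geq-K\omega x$.

(II) Suppose $\sigma>c_0R$. Then $\|y\|\leq K\sigma$ and $\rho\leq K\sigma$, so $x\leq K$. Also $|\cP_{S,\nu}|+m_S\leq K\rho\sigma\leq K\omega x$.

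This proves \eqref{e:onescale}. Now sum it over $\nu=2,4,\dots,2^J$ and over all pairs $S$. Since $x$ is proportional to $\nu$, the losses form a geometric series. We obtain an attainable function $\cP_1$ with
\begin{equation}\label{e:P1}
\cP_1\geq Jm-K_1\omega,\qquad m=\sum_Sm_S,
\end{equation}
where $K_1$ does not depend on $J$.

\emph{Step 3: the zeros of $m$.} By homogeneity take $\|y\|=1$. Write $y=v+tu$, where $u\in V^\perp$ is a unit vector and $t\geq0$, so that $\omega=t^4$. The triples $(v,u,t)$ form a compact set $\mathcal K$, on which $m/t^4$ is continuous.

Call a design point \emph{active} if $t^2+v_i^2>0$ for its units $i$. At least one point is active. Where $m/t^4=0$, the vector $u$ is constant on the three units of every active point. Otherwise two of its three pairs would have $r_S(u)\neq0$, while at most one can have $\sigma_S(u)=0$.

For $S=\{i,i'\}$ as above, $j\notin S$ and $T=S\cup j$, put
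\[
F_T=\frac{\|e^{(T)}\|^2\big(\|e^{(T)}\|^2+(v_i^{(T)})^2\big)}{\|y^{(T)}\|^4}\leq1,\qquad\cP_2=\sum_{S,j}F_T\big(\|P_Te\|^2-3r_S^2\big).
\]
For $Z$ near $Z^0$ we read $r_S$ here as $(f_i-f_{i'})^Te/\|f_i-f_{i'}\|$. By (a) and \eqref{e:ratio}, $\cP_2$ is attainable for all such $Z$. We have $\|y^{(T)}\|\leq K$, and $F_T\leq Kt^2(t^2+v_i^2)$, as one sees by treating small and large $t$ separately. Hence, with $u^{(T)}=u-P_Tu$,
\[
\frac{\cP_2}{t^4}\geq\Upsilon:=\sum_{S,j}\Big\{c\,\|P_Tu\|^2\|u^{(T)}\|^2\big(t^2\|u^{(T)}\|^2+(v_i^{(T)})^2\big)-Kr_S(u)^2(t^2+v_i^2)\Big\}.
\]
The function $\Upsilon$ is jointly continuous in $Z$ and $(v,u,t)$.

At $Z^0$, we claim that $\Upsilon>0$ wherever $m/t^4=0$. The negative terms vanish there. Take a pair $S$ at an active point, whose third unit is $i''$. If $u=\alpha f_i+\beta f_{i'}$, then $\alpha=u_i-u_{i''}=0$ and likewise $\beta=0$, which is impossible. Since any four $f_j$ are independent, at most one $j$ has $u^{(T)}=0$. The entries of $u$ sum to zero, so at least two choices of $j$ have $P_Tu\neq0$. Some $j$ therefore gives a positive term.

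By compactness, $\Upsilon+J_0m/t^4\geq c_1$ on $\mathcal K$ for some $J_0$ and $c_1>0$. Put $K_2=(K_1+2)/c_1$ and fix $J\geq K_2J_0$. By \eqref{e:P1},
\begin{equation}\label{e:two}
\cP_1/t^4+K_2\Upsilon\geq2\qquad\text{at }Z^0 .
\end{equation}

\emph{Step 4: perturbation.} For $Z$ near $Z^0$, choose an orthogonal matrix $O$ that depends smoothly on $Z$, equals $I$ at $Z^0$, and maps $\col(Z)$ onto $\col(Z^0)$. We use it to identify the sets $\mathcal K$. Replace each function $G_j(y)$ in $\cP_1$ by $G_j(Oy^{(j)})$, with $y^{(j)}$ computed from $Z$. This gives a function $\cP_1^Z$ that is attainable for $Z$ and jointly continuous. For $t\leq t_0$, with $t_0$ small, it is smooth and $O(t^3)$, so
\[
\cP_1^Z(v+tu)=t^3\Phi_Z(v;u)+t^4\Theta_Z(v,u,t).
\]
Here $\Theta$ is jointly continuous, and $\Phi_Z$ is a cubic form in $u$ that is smooth in $(Z,v)$ and homogeneous of degree $-1$ in $v$. At $Z^0$ we have $\Phi=0$, because $\Phi$ is odd in $u$ and \eqref{e:P1} holds.

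The linear map in (b) is onto, so it has a right inverse that is bounded near $Z^0$. Thus $\Phi_Z(v;e)=\sum_je_jq_j(v;e^{(j)})$, where the coefficients of $q_j$ and their gradients in $v$ tend to zero as $Z\to Z^0$, uniformly on $\|v\|=1$. By \eqref{e:ratio},
\[
\cP_3=\sum_je_j\,q_j(v^{(j)};e^{(j)})\,\|v^{(j)}\|^2/\|y^{(j)}\|^2
\]
is attainable, a term being zero if $v^{(j)}=0$. It equals $t^3\Phi_Z+o(1)t^4$ for $t\leq t_0$, and it is $o(1)$ for $t\geq t_0$. Hence $(\cP_1^Z-\cP_3)/t^4\to\cP_1/t^4$ uniformly as $Z\to Z^0$. By \eqref{e:two}, $\cP_1^Z-\cP_3+K_2\cP_2\geq\omega$ for $Z$ close enough to $Z^0$. \qed

\subsubsection{Proof of Lemma~\ref{l:varlow}}

Let $F$ be the complement of $C$. The space
\[
\mathcal T=\{(a,b):\ \pi_{j|C}(a)=0\text{ for all }j\in F,\ \ b_F\in\col(Z_F)\}
\]
has dimension $2|C|+d$, and for its elements $\ell$ is constant on $\{C\subset A\}$. It suffices to show that $\ker\Psi_C=\mathcal T$ for almost every $X$. The vectors $\bq_A-\bq_{A'}$ are rational in $X$. So it is enough to find one $X$, and assignments with invertible $M_A$ and $M_B$, for which constancy of $\ell$ forces $(a,b)\in\mathcal T$. A minor of the required size is then nonzero almost everywhere.

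Place the units at $d$ affinely independent points, called cells. Arrange that, under some assignment, each cell contains a unit of $C$, two treated units of $F$ and two controls. We use assignments whose treated counts $m_\alpha$ differ from these by at most one. If cell $\alpha$ has $n_\alpha$ units, then $n\hat\tau_{\OLS}=\sum_\alpha n_\alpha(\bar a_{A\cap\alpha}-\bar b_{B\cap\alpha})$.

Suppose that $\ell$ is constant. Exchanging two units $i,k\in F$ of cell $\alpha$ between the groups gives
\[
\frac{a_k-a_i}{m_\alpha}+\frac{b_k-b_i}{n_\alpha-m_\alpha}=0 .
\]
This holds for two values of $m_\alpha$, so $a$ and $b$ are constant on $F\cap\alpha$. Let $a^\alpha$ be the value of $a$ there, and put $s_\alpha=\sum_{i\in C\cap\alpha}(a_i-a^\alpha)$. Then $\sum_\alpha n_\alpha s_\alpha/m_\alpha$ is constant. Vary $m_\alpha$ over three values, keeping $m_\alpha+m_\beta$ fixed for another cell $\beta$. Clearing denominators gives a quadratic with three roots, which forces $s_\alpha=0$. Hence $(a,b)\in\mathcal T$. \qed

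\subsubsection{Proof of Lemma~\ref{l:blyth}}

The hypothesis gives $|g_\alpha|\leq K\|y\|$. We prove the following by induction on $|J|$: for every set $J$ of coordinates and every value of $y_J$, all $g_\alpha$ vanish almost everywhere on the slice where $y_J$ takes that value. The case $J=\{1,\dots,m\}$ is the lemma.

If $J\not\subset O_\alpha$, the claim for $g_\alpha$ follows from the case $J\cap O_\alpha$. So almost everywhere on the slice, $\sum_\alpha(g_\alpha^2+2\ell_\alpha g_\alpha)\leq0$, where from now on $\alpha$ runs over the indices with $O_\alpha\supset J$. For these, $s_\alpha$ is parallel to the slice and $g_\alpha$ is constant in the direction $s_\alpha$.

Let $V=\{v\in\ker Q:v_J=0\}$. On the slice, $\varphi=\exp(-y^TQy/2)$ is constant along $V$ and Gaussian in the orthogonal directions. Let $\chi$ be a compactly supported Lipschitz function of the component $v\in V$. Since $\ell_\alpha\varphi=-\partial_{s_\alpha}\varphi$, integration by parts gives
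\[
\sum_\alpha\int g_\alpha^2\chi^2\varphi\leq-4\sum_\alpha\int g_\alpha\chi\,(\partial_{s_\alpha}\chi)\,\varphi .
\]
By the Cauchy-Schwarz inequality, $\sum_\alpha\int g_\alpha^2\chi^2\varphi\leq K\int_V\|\nabla\chi\|^2$. Take $\chi=1$ if $V=\{0\}$, and otherwise $\chi=\min\{1,(2-\log\|v\|/\log R)_+\}$. As $R\to\infty$, $\chi$ tends to one, and the right side tends to zero because $\dim V\leq2$. Fatou's lemma completes the induction. \qed

\begin{thebibliography}{99}\small
\bibitem{Abadie} A. Abadie, M. Ghadiri, A. Jadbabaie and M. JafariNodeh (2025). Unbiased regression-adjusted estimation of average treatment effects in randomized controlled trials. arXiv:2511.03236.
\bibitem{Baranchik} A. J. Baranchik (1973). Inadmissibility of maximum likelihood estimators in some multiple regression problems with three or more independent variables. \emph{Ann. Statist.} 1, 312--321.
\bibitem{Bloniarz} A. Bloniarz, H. Liu, C.-H. Zhang, J. S. Sekhon and B. Yu (2016). Lasso adjustments of treatment effect estimates in randomized experiments. \emph{Proc. Natl. Acad. Sci.} 113, 7383--7390.
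\bibitem{Blyth} C. R. Blyth (1951). On minimax statistical decision procedures and their admissibility. \emph{Ann. Math. Statist.} 22, 22--42.
\bibitem{Brown} L. D. Brown (1990). An ancillarity paradox which appears in multiple linear regression. \emph{Ann. Statist.} 18, 471--493.
\bibitem{Chiang} H. D. Chiang, Y. Matsushita and T. Otsu (2023). Regression adjustment in completely randomized experiments with many covariates. arXiv:2302.00469.
\bibitem{DavidsonSzarek} K. R. Davidson and S. J. Szarek (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces} I, 317--366.
\bibitem{Freedman} D. A. Freedman (2008). On regression adjustments to experimental data. \emph{Adv. Appl. Math.} 40, 180--193.
\bibitem{GodambeJoshi} V. P. Godambe and V. M. Joshi (1965). Admissibility and Bayes estimation in sampling finite populations I. \emph{Ann. Math. Statist.} 36, 1707--1722.
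\bibitem{JamesStein} W. James and C. Stein (1961). Estimation with quadratic loss. \emph{Proc. Fourth Berkeley Symp.} 1, 361--379.
\bibitem{Janson} S. Janson (1997). \emph{Gaussian Hilbert Spaces}. Cambridge University Press.
\bibitem{Joshi65} V. M. Joshi (1965). Admissibility and Bayes estimation in sampling finite populations II. \emph{Ann. Math. Statist.} 36, 1723--1729.
\bibitem{Joshi79} V. M. Joshi (1979). Joint admissibility of the sample means as estimators of the means of finite populations. \emph{Ann. Statist.} 7, 995--1002.
\bibitem{KelleyWager} A. Kelley and S. Wager (2026). Higher-order asymptotics of regression-adjusted estimators in randomized trials. arXiv:2610.32023.
\bibitem{LeiDing} L. Lei and P. Ding (2021). Regression adjustment in completely randomized experiments with a diverging number of covariates. \emph{Biometrika} 108, 815--828.
\bibitem{Lin} W. Lin (2013). Agnostic notes on regression adjustments to experimental data: reexamining Freedman's critique. \emph{Ann. Appl. Stat.} 7, 295--318.
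\bibitem{LiuYang} H. Liu and Y. Yang (2018). Penalized regression adjusted causal effect estimates in high dimensional randomized experiments. arXiv:1809.08732.
\bibitem{LuYangWang} X. Lu, F. Yang and Y. Wang (2023). Debiased regression adjustment in completely randomized experiments with moderately high-dimensional covariates. arXiv:2309.02073.
\bibitem{Neyman} J. Neyman (1923). On the application of probability theory to agricultural experiments. Translated in \emph{Statist. Sci.} 5 (1990), 465--472.
\bibitem{Rubin} D. B. Rubin (1974). Estimating causal effects of treatments in randomized and nonrandomized studies. \emph{J. Educ. Psychol.} 66, 688--701.
\bibitem{Spiess} J. Spiess (2017). Unbiased shrinkage estimation. arXiv:1708.06436.
\bibitem{Stein} C. Stein (1956). Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. \emph{Proc. Third Berkeley Symp.} 1, 197--206.
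\bibitem{Sudijono} T. Sudijono, E. Dobriban and E. Tchetgen Tchetgen (2026). Sharp minimax theory for randomized experiments. arXiv:2608.13822.
\bibitem{Wager} S. Wager, W. Du, J. Taylor and R. J. Tibshirani (2016). High-dimensional regression adjustments in randomized experiments. \emph{Proc. Natl. Acad. Sci.} 113, 12673--12678.
\end{thebibliography}

\end{document}
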